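# Improved Algorithms for Multiclass Linear Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels are needed to learn a $k$-class linear classifier in $\mathbb R^d$ to error $\epsilon$ from a log-concave stream. For two balanced classes the answer is $\Theta(d\log(1/\epsilon))$. For more classes, to our knowledge, no bound polynomial in $k$, $d$ and $\log(1/\epsilon)$ was known for ordinary labels on a stream of polynomial length. We give a polynomial-time algorithm that uses $O(kd\log\frac{\kappa kd}{p\epsilon})+\widetilde O(kd/p)$ labels, where $p$ is the smallest class probability and $\kappa$ is a condition number of the target. The leading term is optimal. With $k^2d$ in place of $kd$ in that term, $\kappa$ disappears and the result covers every partition into convex classes. The proof rests on an isoperimetric inequality that bounds the error of a gap-based sampler by its query probability. The method also tolerates known label noise, and it makes $O(\log T)$ mistakes in $T$ rounds under bandit feedback.

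## 1 Introduction

Predicting the largest of $k$ affine scores is the standard model of multiclass classification. It includes nearest-center rules and the last layer of most neural classifiers. We consider active learning of this model from a stream: instances arrive one at a time, and the learner chooses which labels to buy.

The binary case is well understood. Homogeneous halfspaces under an isotropic log-concave distribution can be learned efficiently from essentially $d\log(1/\epsilon)$ labels [3, 5], whereas passive learning needs order $d/\epsilon$. These methods do not readily extend to more classes [22]. We ask whether the exponential saving survives at a cost polynomial in $k$ and $d$.

Our starting point is the neural algorithm of Ban et al. [6]. It queries when the gap between the leading class and its rival falls below a threshold, and it uses each label as feedback on all classes. Its threshold is justified through population error, without a pointwise confidence set.

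Three obstacles arise when this idea is applied to our problem. First, the logarithmic label bound in [6] assumes a hard margin, whereas a log-concave stream has points arbitrarily close to the decision boundaries. Second, a label says nothing about the order of classes $i$ and $j$ when a third class wins, so the problem does not split into binary problems of the known kind. Third, two large classes may meet along a tiny facet, which a single global threshold almost never samples.

### 1.1 Main contributions

We propose GapCut, which gives each comparison between two classes its own threshold. Our results are as follows. (1) GapCut learns $k$-class linear classifiers in polynomial time with leading label complexity $O(kd\log(1/\epsilon))$, from a stream of length nearly linear in $1/\epsilon$. We prove a matching lower bound. (2) The analysis also covers classes that are mixtures of log-concave clusters. (3) We show that a single threshold on the top-two gap can require $\Omega(\epsilon^{-1+1/d})$ labels with three classes. (4) Under bandit feedback we obtain $O(\log T)$ mistakes, and a polynomial bound independent of $T$ when there is a margin. (5) The exponential saving persists under any known invertible confusion matrix.

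### 1.2 Related Work

Multiclass selective sampling has guarantees under regression models with low-noise conditions [1, 24]. Raj and Bach [22] prove convergence of a top-two rule under a margin, without a logarithmic label bound. For exact recovery of worst-case point sets with a margin, the label complexity is exponential in $d$ unless stronger queries are allowed [10]. For convex classes in a stream, a convex-hull rule has regret $O(\log^dT)$ [23]. Other results use label comparisons [25] or synthesized instances [14].

Querying points that split the version space is a classical approach [13, 15, 20], as is scaling a gap by an ellipsoidal width [1]. Our volume argument is the randomized center-of-gravity method [7]. The new step is to show that the classifier is accurate once splitting points are rare. It uses a variant of the cross-ratio isoperimetric inequality of Lovász and Vempala [19], proved by the same localization method [12, 17]. The extension to noise follows statistical active learning [4], with a standard unbiased correction [21].

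Sections 2 and 3 give the problem and the algorithm, and Section 4 states the guarantees. All proofs are in the Appendix, and none relies on a theorem of [6].

## 2 Problem Definition

Let $\mathcal D$ be an unknown distribution on $\mathbb R^d\times[k]$, with $k\ge2$. In round $t\in[T]$, an example $(x_t,y_t)\sim\mathcal D$ is drawn independently. The learner sees $x_t$, predicts $f_t(x_t)$, and chooses $\mathbf I_t\in\{0,1\}$. It observes $y_t$ only if $\mathbf I_t=1$. Write $\mathrm{err}(f)=\mathbb P(f(x)\ne y)$. Our classes are separable, so the Bayes error is zero.

**Definition 2.1 (Population regret and query cost, after [6]).** Let
$$\mathbf R_T=\sum_{t=1}^T\mathrm{err}(f_t),\qquad \mathbf N_T=\sum_{t=1}^T\mathbf I_t .$$

**Definition 2.2 (Linear classifier).** A $k$-class linear classifier is a map $x\mapsto\arg\max_i(\langle w_i,x\rangle+b_i)$. Its condition number is
$$\kappa=\max_{i\ne j}\|w_i-w_j\|\,/\min_{i\neq j}\|w_i-w_j\|.$$

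Let $\bar x=(x,1)$. A parameter $\theta\in\mathbb R^D$ consists of $m$ blocks in $\mathbb R^{d+1}$, so $D=m(d+1)$. We turn $x$ into context vectors $x_{ij}=-x_{ji}\in\mathbb R^D$, for $i\ne j$, in one of two ways.

- *Joint encoding:* $m=k$ and $\langle\theta,x_{ij}\rangle=\langle\theta_i-\theta_j,\bar x\rangle$. These are differences of block contexts, as used in [6].
- *Pairwise encoding:* $m=\binom k2$ and $\langle\theta,x_{ij}\rangle=\langle\theta_{\{i,j\}},\bar x\rangle$ for $i<j$.

Let $K_0$ be the set of parameters whose blocks all have norm at most 2, and write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

## 3 Proposed Algorithms

GapCut (Algorithm 1) maintains the convex set $K$ of parameters consistent with the queried labels.

**Definition 3.1 (Summary).** Let $\bar\theta$ and $\bar\Sigma$ be the mean and covariance of the uniform distribution on a convex body $K$. A summary of $K$ is a pair $(\theta,\Sigma)$ with $\|\theta-\bar\theta\|_{\bar\Sigma^{-1}}\le1/10$ and $\bar\Sigma/2\preceq\Sigma\preceq2\bar\Sigma$.

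A summary can be computed in randomized polynomial time (Lemma A.7). It defines gaps, widths and a classifier:
$$h_{ij}(x)=\langle\theta,x_{ij}\rangle,\qquad \beta_{ij}(x)=\|x_{ij}\|_\Sigma,\qquad f_\theta(x)=\arg\max_i\min_{j\ne i}h_{ij}(x).$$

**Algorithm 1: GapCut**

*Input:* $T,p,\delta$ and an encoding. Set $\gamma=1/20$ and $n_0=\lceil C\frac kp(d\log\frac kp+\log\frac1\delta)\rceil$ for a large absolute constant $C$.

1. Set $K=K_0$ and compute a summary $(\theta,\Sigma)$.
2. For $t=1,\dots,T$, perform Lines 3–5.
3. Receive $x=x_t$ and predict $\hat i=f_\theta(x)$.
4. Set $\mathbf I_t=1$ if and only if $t\le n_0$ or $h_{\hat ij}(x)\le\gamma\beta_{\hat ij}(x)$ for some $j\neq\hat i$.
5. If $\mathbf I_t=1$, observe $y$, intersect $K$ with $\{\theta':\langle\theta',x_{yj}\rangle\ge0\ \forall j\ne y\}$, and recompute the summary.
6. Return the classifier $\hat f$ of the summary that was in use longest after round $n_0$.

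*Query rule (Line 4).* Only the leader can have all its gaps positive. After round $n_0$, the query region is therefore
$$Q=\{x:\text{every } i \text{ has some } j\ne i \text{ with } h_{ij}(x)\le\gamma\beta_{ij}(x)\}.\tag{1}$$
The threshold is too small to be a confidence bound, so an unqueried prediction can be wrong. We control these mistakes only in population.

*Full feedback (Line 5).* A label settles all $k-1$ comparisons of the true class. By (1), at least one of them had a small or negative gap. Hence every query after round $n_0$ removes a constant fraction of $K$, whatever the answer.

## 4 Regret Analysis

**Assumption 4.1.**

(a) $\mathbb E[xx^\top]\preceq I$.

(b) $\mathcal D$ is a mixture of clusters. Each cluster has weight at least $p$, a single label, and a log-concave distribution of $x$.

(c) There are $A\ge1$ and $\theta^*$, with blocks of norm at most 1, such that $g_{ij}(x)=\langle\theta^*,x_{ij}\rangle$ satisfies
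$$\mathbb P(y=i,\ g_{ij}(x)\le s)\le As\qquad\text{for all } i\ne j \text{ and } s\ge0 .$$

At $s=0$, part (c) says that the classes are pairwise linearly separable. It does not require a margin.

**Theorem 4.1.** *Under Assumption 4.1, there are*
$$J=O\Big(D\log\frac{kdAT}{\delta}\Big),\qquad \Gamma=O\Big(\frac{ADk\log k}{p^{3/2}}\Big)$$
*such that, with probability at least $1-\delta$, Algorithm 1 runs in polynomial time and*
$$\mathbf N_T\le n_0+J,\qquad \mathbf R_T\le n_0+4\Gamma J .$$
*On the same event, if $T\ge2n_0+4(J+1)$, then $\mathrm{err}(\hat f)=O(\Gamma J\log(J/\delta)/T)$.*

The next statement answers the question of the introduction.

**Corollary 4.1.** *Let $x$ be isotropic log-concave, and let every class have probability at least $p$. With probability at least $1-\delta$, Algorithm 1 reaches error $\epsilon$ in polynomial time with the following resources.*

| Target | Encoding | Labels | Stream length |
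|---|---|---|---|
| Linear, with condition number $\kappa$ | joint | $O\big(kd\log\frac{\kappa kd}{p\epsilon\delta}\big)+n_0$ | $\widetilde O\big(\frac{\kappa k^3d^2}{p^{3/2}\epsilon}\big)$ |
| Any partition into $k$ convex classes | pairwise | $O\big(k^2d\log\frac{kd}{p\epsilon\delta}\big)+n_0$ | $\widetilde O\big(\frac{k^5d^2}{p^{3/2}\epsilon}\big)$ |

The second row includes every linear target, whatever its condition number.

We next show that the leading term is optimal and that a global threshold cannot achieve it. Fix $\kappa_0\ge1$ and $\alpha>0$. Before each query, a *single-threshold sampler* chooses a threshold $\beta>0$ and a three-class linear classifier, by any rule based on the past. The classifier must have condition number at most $\kappa_0$ and no region of probability above $1-\alpha$. The sampler then receives a fresh labeled point, conditioned on its top-two score gap being at most $\beta$. Its final output is unrestricted.

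**Theorem 4.2.** *Let $d\geq 2$ and let $x$ be uniform on a cube.*

*(a) Consider linear targets with $\kappa\le2k$ and all class probabilities equal to $1/k$. A learner that reaches error $\epsilon$ with probability $1/2$ on each of them needs a label budget of at least*
$$(k-1)(d-1)\log_2\frac1{60k\sqrt d\,\epsilon}-1,$$
*even if it may synthesize instances.*

*(b) For small $\epsilon$, there are two three-class linear targets, with $\kappa\le3$ and class probabilities at least $p(d)>0$, such that a single-threshold sampler needs $\Omega(\epsilon^{-1+1/d})$ labels to reach error $\epsilon$ with probability $2/3$ on both. The constant depends only on $d,\kappa_0,\alpha$.*

**Comparison with earlier bounds.** For fixed $p\le1/k$ and $\kappa\ge2k$, the minimax label complexity over isotropic log-concave distributions is thus $\Theta(kd\log(1/\epsilon))$ as $\epsilon\to0$. This extends the binary rate of [5] to every $k$. Under our assumptions, the dependence on $T$ is $\log T$, compared with $\log^dT$ for the hull rule of [23].

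**Remark 4.1.** A term like $n_0$ is unavoidable. Already for biased Gaussian halfspaces, a pool of polynomial size forces $d/p$ labels, up to logarithmic factors [11]. Our bound pays this kind of cost once, additively.

Under *bandit feedback*, the learner is told only whether its prediction was correct. We then let Algorithm 1 guess a uniformly random class whenever it would query, and we treat a correct guess as a revealed label. The initial phase lasts until $n_0$ labels have been revealed.

**Theorem 4.3.** *Under Assumption 4.1, with probability at least $1-\delta$, the bandit algorithm runs in polynomial time and makes $O\big(kn_0+k\Gamma(J+\log\frac1\delta)\big)$ mistakes. Suppose also that $g_{yj}(x)\ge\sigma\|\bar x\|$ almost surely for all $j\ne y$, where $0<\sigma\le1$. Then the bound is $\widetilde O(k^2D^2/(\sigma p^{3/2}))$, independently of $T$.*

**Remark 4.2.** Kakade et al. [16] asked for an efficient bandit algorithm with a finite mistake bound on separable data. The finite bound of Beygelzimer et al. [8] is superpolynomial in $k$ and $1/\sigma$. Theorem 4.3 gives a polynomial bound for i.i.d. log-concave clusters. It does not cover adversarial sequences.

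Finally, suppose that a query on an example of class $i$ returns $j$ with probability $H_{ij}$, independently of $x$.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $H$ be invertible, and let $B$ be the largest absolute row sum of $H^{-1}$. Given $H,p,A$, a polynomial-time algorithm reaches error $\epsilon$ with probability at least $1-\delta$ using*
$$O\big(B^2D^4p^{-2}J'\log(J'/\delta)\big)\ \text{noisy labels},\qquad J'=O\Big(D\log\frac{kdA}{p\epsilon}\Big).$$

## 5 Conclusion

A gap-based query rule, analyzed through population error, gives exponential label savings for multiclass linear classifiers at a cost polynomial in $k$ and $d$. Two gaps remain. When $\kappa$ is superpolynomial in $1/\epsilon$, our upper and lower bounds can differ by a factor of $k$. The initial cost $\widetilde O(kd/p)$ also exceeds the binary lower bound by a factor of $k$.

## Appendix A: Proofs

We prove the theorems first and the main lemmas next, and we end with the cited facts. Set
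$$\Lambda=\frac{46Ak\ln(8ek)}{p^{3/2}},\qquad \Gamma=\frac{16D\Lambda}{\gamma},\qquad r(\tau)=\frac{\tau^{3/2}}{4k^2A\sqrt{2(d+1)}},\qquad J(r)=\Big\lceil6D\ln\frac2r\Big\rceil .$$
For $r\le1$, let $\mathcal B_r\subseteq K_0$ be the set of parameters whose blocks are each within distance $r$ of those of $\theta^*$. Call $(x,y)$ *$r$-safe* if $g_{yj}(x)\ge2r\|\bar x\|$ for all $j\ne y$. For such an example, every $\theta'\in\mathcal B_r$ satisfies $\langle\theta',x_{yj}\rangle\ge0$ for all $j\ne y$.

### A.1 Proof of Theorem 4.1

Let $r=r(\delta/(5T))$ and $J=J(r)$. For $t>n_0$, let $q_t$ be the probability of the current query region. Each of the following events fails with probability at most $\delta/5$.

1. All $T$ examples are $r$-safe (Lemma A.4).
2. All computed summaries are valid (Lemma A.7, with confidence parameter $\delta/(5T+5)$ per call).
3. The first $n_0$ examples hit every set $\{y=i,\ \langle v,\bar x\rangle\le0\}$ of probability at least $p/(4k)$ (Lemma A.8, applied for each $i$).
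4. $\sum_{t>n_0}q_t\le2\sum_{t>n_0}\mathbf I_t+2\ln(5/\delta)$ (Lemma A.9).
5. Each of the first $J+1$ summaries used after round $n_0$ lasts at most $\ln(5(J+1)/\delta)/q$ unqueried rounds, where $q$ is its query probability. This follows from $(1-q)^n\le e^{-qn}$.

Assume all five.

*Labels.* By event 1, $\mathcal B_r\subseteq K$ throughout. This also gives the running time, by Lemma A.7. At a query after round $n_0$, (1) gives a $j$ with $h_{yj}(x)\le\beta_{yj}(x)/20$. Every surviving $\theta'$ then satisfies
$$\langle\theta'-\theta,x_{yj}\rangle\ge-h_{yj}(x)\ge-\|x_{yj}\|_\Sigma/20 .$$
By Lemma A.3, there are at most $J$ such queries.

*Regret.* Fix $t>n_0$. The point $\theta$ is interior to $K$, so $h_{yj}(x)>0$ for every initial example $(x,y)$ and every $j\neq y$. By event 3, $\mathbb P(y=i,\ h_{ij}(x)\le0)<p/(4k)$ for all $i\ne j$. Lemma A.1 therefore applies, and
$$\mathrm{err}(f_t)\le\Gamma q_t.\tag{2}$$
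Event 4 and $J\ge\ln(5/\delta)$ now give $\mathbf R_T\le n_0+4\Gamma J$.

*Output.* At most $J+1$ summaries are used after round $n_0$. The one used longest lasts at least $\frac{T-n_0}{J+1}-1\ge\frac{T}{4(J+1)}$ unqueried rounds. Event 5 bounds its query probability by $O(J\log(J/\delta)/T)$, and (2) finishes the proof. ∎

### A.2 Proof of Corollary 4.1

A log-concave distribution restricted to a convex class is log-concave. So parts (a) and (b) of Assumption 4.1 hold.

Let $g(x)=\langle w,x\rangle+b$, with $w\neq0$, be nonnegative on class $i$ and nonpositive on class $j$. Both sides of its zero set have probability at least $p$. Lemma A.6 gives $|b|\le\|w\|\ln(e/p)$, and therefore
$$\|(w,b)\|\le2\ln(e/p)\|w\|,\qquad \mathbb P(y=i,\ g(x)\le s)\le s/\|w\| .$$

For a convex partition, every pair of classes has such a $g$. Normalizing $\|(w,b)\|=1$ gives part (c) in the pairwise encoding, with $A=2\ln(e/p)$.

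For a linear target, subtract the first score from all scores, and rescale so that $\max\|w_i-w_j\|=1/(2\ln(e/p))$. The blocks then have norm at most 1, and (c) holds in the joint encoding with $A=2\kappa\ln(e/p)$.

In both cases, apply Theorem 4.1 with $T=\widetilde O(AkD^2/(p^{3/2}\epsilon))$. ∎

### A.3 Proof of Theorem 4.2

Translating and rescaling the cube changes neither class probabilities nor condition numbers.

*(a)* Let $x=(x_1,x')$ be uniform on $[0,1]\times[-\frac12,\frac12]^{d-1}$. For vectors $u_1,\dots,u_{k-1}$ of norm at most $1/(2k\sqrt d)$, put
$$L_i(x)=x_1-i/k+\langle u_i,x'\rangle,$$
and give class $j$ the score $\sum_{i<j}L_i$. Since $|\langle u_i,x'\rangle|\le1/(4k)$, the values $L_i(x)$ decrease in $i$, and the label is $1+\#\{i:L_i(x)>0\}$. Every class has probability $1/k$, and $\kappa\le2k$. Each point of the cube takes at most two labels over the whole family.

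Two such targets disagree with probability
$$\sum_i\mathbb E|\langle u_i-u_i',x'\rangle|\ge\sum_i\|u_i-u_i'\|/14 .$$
Here we used that a variable with density at most 1 has absolute mean at least $1/4$, together with Lemma A.6.

Take each $u_i$ from a maximal $30\epsilon$-separated subset of its ball. This yields at least $(60k\sqrt d\,\epsilon)^{-(k-1)(d-1)}$ targets at mutual distance above $2\epsilon$. Fix the learner's randomness and unlabeled data. With $n$ queries in the cube it has at most $2^n$ outputs, and each is $\epsilon$-accurate for at most one target. Averaging over the targets proves the bound.

*(b)* Work on $[0,1]^d$. For $\ell\le1/2$, let
$$L_\pm(x)=\ell-\sum_ix_i\pm2(x_1-x_2).$$
The two targets have scores $(L_+,2L_-,0)$ and $(2L_+,L_-,0)$. The gradients of $L_\pm$ have equal norms, so $\kappa\le3$. The three classes contain fixed neighborhoods of the vertices $e_1$, $e_2$ and $e_1+e_2$, respectively.

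Up to ties, the targets agree unless both $L_\pm$ are positive, which forces $x\in[0,\ell]^d$. They disagree when, in addition, $1/2<L_+/L_-<2$. By scaling, this set has volume $c_d\ell^d$ with $c_d>0$. Choose $\ell$ so that $c_d\ell^d=3\epsilon$.

Consider one query. Scale the sampler's scores $s_l$ and its threshold so that $\min\|w_i-w_j\|=1$, and let class $i$ have the largest region. Apply Lemma A.2 to those functions $h_l=s_i-s_l$ that are nonpositive somewhere on the cube, with $g_l=1$, $\lambda=\beta$ and $\Lambda=\kappa_0\sqrt d$. Up to null sets, $S_1\cup S_3$ is the region of class $i$ and $S_2$ is its complement. Thus
$$\big(\tfrac13-\mathbb P(S_3)\big)\alpha\le\kappa_0\sqrt d\;\mathbb P(S_3)/\beta .$$
The sampling band contains $S_3$, so it has probability $\Omega(\min\{\beta,1\})$.

The band also lies in three slabs of half-width $\beta$. It therefore meets $[0,\ell]^d$ in volume $O(\ell^{d-1}\min\{\beta,1\})$, and each query lands in $[0,\ell]^d$ with probability $O(\ell^{d-1})$.

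With a small enough multiple of $\ell^{1-d}$ queries, the runs on the two targets can be coupled to coincide with probability $0.9$. No output is $\epsilon$-accurate for both targets. The two success probabilities then sum to at most $1.1<4/3$. ∎

### A.4 Proof of Theorem 4.3

A uniform guess is correct with probability $1/k$, independently of the example. So the first $n_0$ revealed examples are i.i.d. from $\mathcal D$. As in Section A.1, at most $J$ further labels are revealed, and (2) holds after the initial phase.

Apply Lemma A.9 to the indicators of revealed labels, separately in the two phases. The initial phase lasts $O(k(n_0+\log\frac1\delta))$ rounds, and afterwards $\sum q_t=O(k(J+\log\frac1\delta))$.

After the initial phase, round $t$ is a mistake with conditional probability at most $q_t+\mathrm{err}(f_t)\le(1+\Gamma)q_t$. The second inequality of Lemma A.9 gives the bound.

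Under the margin condition we may take $A=1/\sigma$, and every example is $(\sigma/2)$-safe. Then $J=J(\sigma/2)$, which does not depend on $T$. ∎

### A.5 Proof of Theorem 4.4

Set
$$a=\frac p{16D},\quad\gamma=\frac a{60},\quad\xi=\frac a{180D},\quad\eta=\frac\epsilon\Gamma,\quad r=r(\xi\eta/2),\quad J'=J(r),$$
where $\Gamma$ and $Q$ use this value of $\gamma$. Given a summary, let $\psi(x,i)=\Sigma^{1/2}x_{ij}/\beta_{ij}(x)$ for the first $j$ with $h_{ij}(x)\le\gamma\beta_{ij}(x)$. This is a unit vector. If there is no such $j$, let $\psi(x,i)=0$.

Start from $K=K_0$ and repeat the following steps.

1. Compute a summary. From $O(\eta^{-1}\log(J'/\delta))$ unlabeled points, certify either $\mathbb P(Q)\ge\eta/2$ or $\mathbb P(Q)\le\eta$. In the first case let $\mathcal D'$ be $\mathcal D$ conditioned on $x\in Q$, sampled by rejection. In the second case let $\mathcal D'=\mathcal D$.
2. For each of the $2D$ signed coordinate vectors $e$, compute an estimate $\hat\mu_e$ within distance $\xi$ of
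$$\mu_e=\mathbb E_{\mathcal D'}F_e(x,y),\qquad F_e=\psi\,\mathbb 1\{\langle e,\psi\rangle>0\}.$$
3. If $\|\hat\mu_e\|<a$ for all $e$, return $f_\theta$. Otherwise take $e$ with $\|\hat\mu_e\|\ge a$, and intersect $K$ with
$$\{\theta':\langle\Sigma^{-1/2}(\theta'-\theta),\hat\mu_e\rangle\ge-\|\hat\mu_e\|/20\}.$$

*Estimation.* For a noisy label $\tilde y$, the vector $\sum_i(H^{-1})_{\tilde yi}F_e(x,i)$ has norm at most $B$ and conditional mean $F_e(x,y)$. By the bounded-differences inequality, $O(B^2\xi^{-2}\log(DJ'/\delta))$ labels per iteration suffice. Since $J'\ge D$, a total of $J'+1$ iterations uses the stated number of labels. With probability at least $1-\delta$, all summaries, certificates and estimates in these iterations are valid. Assume so.

*The cuts keep $\mathcal B_r$.* Suppose $\mathcal B_r\subseteq K$, take $\theta'\in\mathcal B_r$, and let $\zeta=\Sigma^{-1/2}(\theta'-\theta)$. Lemma A.3 gives $\|\zeta\|\le3D$. On a safe example with $\psi\neq0$,
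$$\langle\zeta,\psi\rangle=\frac{\langle\theta',x_{yj}\rangle-h_{yj}(x)}{\beta_{yj}(x)}\ge-\gamma .$$
By Lemma A.4, unsafe examples have $\mathcal D'$-probability at most $\xi$. Hence
$$\langle\zeta,\hat\mu_e\rangle\ge-\gamma-3D\xi-3D\xi=-a/20,$$
and $\theta'$ survives. By Lemma A.3 with $v=\Sigma^{-1/2}\hat\mu_e$, there are at most $J'$ cuts.

*The output is accurate.* At termination, every $\|\mu_e\|<2a$. Thus
$$\mathbb P_{\mathcal D'}(\psi\ne0)\le\mathbb E_{\mathcal D'}\|\psi\|_1=\sum_e\langle e,\mu_e\rangle<4Da=p/4 .$$
By (1), $\psi\ne0$ whenever $x\in Q$. So the last iteration had $\mathcal D'=\mathcal D$ and $\mathbb P(Q)\le\eta$. Also, $\psi\neq0$ whenever some $h_{yj}(x)\le0$. Lemma A.1 now gives $\mathrm{err}(f_\theta)\le\Gamma\eta=\epsilon$. ∎

### A.6 Main Lemmas

**Lemma A.1 (Errors force queries).** *Let Assumption 4.1 hold and let $0<\gamma\le1$. Let $(\theta,\Sigma)$ be a summary of a convex body $K\subseteq K_0$ that contains $\theta^*$. Suppose that $\mathbb P(y=i,\ \min_jh_{ij}(x)\le0)\le p/4$ for every $i$. Then $\mathrm{err}(f_\theta)\le\Gamma\,\mathbb P(x\in Q)$.*

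*Proof.* Fix a cluster with distribution $\nu$ and label $i$. Since its weight is at least $p$, we have $\nu(S)\le\mathbb P(y=i,\ x\in S)/p$ for every $S$. Consider the sets $S_1,S_2,S_3$ of Lemma A.2 for the functions $(g_{ij},h_{ij})_{j\ne i}$, with $\lambda=\gamma/(4D)$ and with $\Lambda$ as above. Almost every mistake on this cluster lies in $S_2$, and $\nu(S_2)\le1/4$ by hypothesis.

We first show that $S_3\subseteq Q$. On $S_3$, class $i$ is the leader. By Lemma A.3, some $j$ satisfies
$$h_{ij}<\lambda g_{ij}\le\lambda(h_{ij}+3D\beta_{ij}).$$
Since $\lambda\le1/4$, this implies $h_{ij}<\gamma\beta_{ij}$.

Next we bound $\nu(S_1)$ from below. Assumption 4.1(c) gives
$$\nu\big(g_{ij}\le p/(8kA)\big)\le1/(8k).$$
We also have $h_{ij}=\langle v,\bar x\rangle$ with $\|v\|\le4$, and $\mathbb E\,\bar x\bar x^\top\preceq2I$. So $\mathbb E_\nu h_{ij}^2\le32/p$, and Lemma A.6 gives
$$\nu\big(h_{ij}>\sqrt{32/p}\,\ln(8ek)\big)\le1/(8k).$$
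A union bound over $j$ yields $\nu(\max_jh_{ij}/g_{ij}>\Lambda)\le1/4$. Hence $\nu(S_1)\ge1/2-\nu(S_3)$.

If $\nu(S_3)\le1/4$, Lemma A.2 gives $\nu(S_2)\le4(\Lambda/\lambda)\nu(S_3)\le\Gamma\nu(Q)$. Otherwise $\nu(S_2)\le\nu(S_3)\le\nu(Q)$. Averaging over the clusters completes the proof. ∎

**Lemma A.2 (Isoperimetry for gap ratios).** *Let $g_l,h_l$ be finitely many affine functions. Let $\nu$ be a log-concave probability measure concentrated on $U=\{g_l>0\ \forall l\}$. On $U$, put $\rho=\min_lh_l/g_l$. For $\lambda,\Lambda>0$, define the subsets of $U$*
$$S_1=\{\lambda g_l\le h_l\le\Lambda g_l\ \forall l\},\qquad S_2=\{\rho\le0\},\qquad S_3=\{0<\rho<\lambda\}.$$
*Then $\nu(S_1)\,\nu(S_2)\le(\Lambda/\lambda)\,\nu(S_3)$.*

*Proof.* By inner regularity, we may replace $S_1,S_2$ by compact subsets $S_1',S_2'$. The set $S_3$ is open. Apply Lemma A.5 to the functions $\mathbb 1_{S_1'}$, $\mathbb 1_{S_2'}$, $(\Lambda/\lambda)\mathbb 1_{S_3}$ and $1$. The inequality holds for point masses, because $S_1$ and $S_2$ are disjoint. It remains to check it for a probability measure $\omega$ on a segment with density proportional to $e^{ct}$.

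We may assume that the segment meets $S_1'$. Let $z\le z'$ be the extreme points of this intersection. Since $S_1$ is convex, $[z,z']\subseteq S_1$. So $S_2'$ meets the segment only to the left of $z$ and to the right of $z'$.

Suppose that the right part is nonempty, and let $b$ be its last point. Then $[z,b]\subseteq U$. Let $v$ be the first zero of $\rho$ after $z'$, and let $u$ be the last point of $[z',v]$ with $\rho(u)\ge\lambda$. On the segment, $S_1'$ lies in $[z,u]$, the interval $(u,v)$ lies in $S_3$, and the right part of $S_2'$ lies in $[v,b]$.

Choose $l$ with $h_l(v)=0$. Both $h_l$ and $g_l$ are affine, and $g_l(b)>0$, so
$$h_l(u)=h_l(z)\frac{v-u}{v-z},\qquad g_l(u)\ge g_l(z)\frac{b-u}{b-z}.$$
Combining these with $h_l(u)\ge\lambda g_l(u)$ and $h_l(z)\le\Lambda g_l(z)$ gives
$$(u-z)(b-v)\le(v-z)(b-u)\le\frac\Lambda\lambda(v-u)(b-z).\tag{3}$$

We now pass from lengths to masses. Up to normalization,
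$$\omega[s,t]=e^{c(s+t)/2}\,(t-s)\,\phi(t-s),\qquad\phi(w)=\int_{-1/2}^{1/2}e^{cwx}\,dx .$$
The function $\log\phi$ is convex and even, and it vanishes at 0. It is therefore nonnegative, nondecreasing and superadditive on $[0,\infty)$. In particular,
$$\phi(u-z)\,\phi(b-v)\le\phi(v-u)\,\phi(b-z).$$
Multiplying this by (3) and by $e^{c(z+u+v+b)/2}$ gives
$$\omega[z,u]\,\omega[v,b]\le\frac\Lambda\lambda\,\omega[u,v]\,\omega[z,b]\le\frac\Lambda\lambda\,\omega[u,v].$$
The left part of $S_2'$ is handled symmetrically, using a disjoint interval of $S_3$. Adding the two bounds proves the lemma. ∎

**Lemma A.3 (Cuts).** *Let $(\theta,\Sigma)$ be a summary of $K$. Then $\theta$ is interior to $K$, and $\|\theta'-\theta\|_{\Sigma^{-1}}\le3D$ for all $\theta'\in K$. For $v\ne0$, the cut*
$$\langle\theta'-\theta,v\rangle\ge-\|v\|_\Sigma/20$$
*keeps at most $5/6$ of the volume of $K$. A decreasing sequence of bodies between $K_0$ and $\mathcal B_r$ contains at most $J(r)$ such cuts.*

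*Proof.* The first two claims follow from Lemma A.7, since $\sqrt2(D+1.1)\le3D$.

For $\theta'$ uniform on $K$, the variable $Z=\langle\theta'-\bar\theta,v\rangle/\|v\|_{\bar\Sigma}$ is log-concave with mean 0 and variance 1. Every kept point has $Z\ge-\sqrt2/20-1/10>-0.18$. By Lemma A.6, this has probability at most $1-1/e+0.18<5/6$.

The last claim holds because $\mathrm{vol}(\mathcal B_r)/\mathrm{vol}(K_0)=(r/2)^D$ and $1/\ln(6/5)<6$. ∎

**Lemma A.4 (Safe examples).** *For $0<\tau\le1$, an example drawn from $\mathcal D$ is $r(\tau)$-safe with probability at least $1-\tau$.*

*Proof.* Let $s=\sqrt{2(d+1)/\tau}$. Markov's inequality gives $\mathbb P(\|\bar x\|>s)\le\tau/2$. By Assumption 4.1(c), the probability that some $g_{yj}(x)\le2r(\tau)s$ is at most $2k^2A\,r(\tau)s=\tau/2$. ∎

### A.7 Ancillary Lemmas

**Lemma A.5 (Localization [12, 17]).** *Let $f_1,f_2\ge0$ be bounded and upper semicontinuous on $\mathbb R^d$, and let $f_3,f_4\ge0$ be bounded and lower semicontinuous. Suppose that $\int f_1\int f_2\le\int f_3\int f_4$ for every point mass, and for every probability measure on a segment with density proportional to $e^{ct}$, $c\in\mathbb R$. Then the inequality holds for every log-concave probability measure.*

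**Lemma A.6 ([2, 19]).** *Affine images of log-concave distributions are log-concave. A real log-concave $Z$ satisfies $\mathbb P(|Z|>t\sqrt{\mathbb EZ^2})\le e^{1-t}$. If it has mean 0 and variance 1, then its density is at most 1 and $\mathbb P(Z\le0)\ge1/e$.*

**Lemma A.7 ([7, 17, 18, 19]).** *A convex body $K\subset\mathbb R^D$ contains the ball of radius 1 about $\bar\theta$ in the norm $\|\cdot\|_{\bar\Sigma^{-1}}$, and it lies in the concentric ball of radius $D+1$. Suppose that $K$ is the intersection of $K_0$ with $n$ halfspaces and contains a Euclidean ball of radius $r$. Then a summary can be computed, with probability at least $1-\delta$, in time polynomial in $D$, $n$, $\log(1/r)$ and $\log(1/\delta)$.*

**Lemma A.8 ([9]).** *For a family of sets of VC dimension $V$, a sample of size $O(\eta^{-1}(V\log(2/\eta)+\log(1/\delta)))$ hits every member of probability at least $\eta$, with probability at least $1-\delta$.*

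**Lemma A.9.** *Let $I_1,\dots,I_T$ be adapted indicators with conditional means $q_t$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_tq_t\le2\sum_tI_t+2\ln\frac1\delta,\qquad\sum_tI_t\le2\sum_tq_t+\ln\frac1\delta .$$

*Proof.* The processes $\exp\sum_t(q_t/2-I_t)$ and $\exp\sum_t(I_t-2q_t)$ are supermartingales, because $1-1/e\ge1/2$ and $e-1\le2$. Apply Markov's inequality. ∎
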